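# Uniform merging of Bayes and quasi-Bayes empirical Bayes procedures: a critical learning rate for Poisson compound decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson compound decision problem, the empirical Bayes estimates built from the Dirichlet process posterior and from Newton's algorithm are known to merge in regret, that is, on average over the units. We ask whether they merge at every unit of the sample. Suppose that the oracle prior lives on $[a,b]$, that both procedures work on an interval with upper endpoint $h\ge b$, and that the learning rate has order $n^{-\gamma}$, with $1/2<\gamma\le1$. The largest error of the Bayes estimate is at most $\{(b-a)/(4b)\}^{(1+o(1))\log n/\log\log n}$, and no procedure has a better exponent. Newton's algorithm undergoes a phase transition at
$$\gamma_c=1-\frac{\log(h/b)}{\operatorname{arccosh}\{(2h-a-b)/(b-a)\}}.$$
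Below $\gamma_c$ the procedures merge uniformly, with an exponent that we determine exactly. Above $\gamma_c$, for a generic oracle prior and along a subsequence, they disagree by a constant on $n^{(\gamma-\gamma_c)/(1-\gamma_c)+o(1)}$ units. For $\gamma=1$ and $h>b$, this happens for every oracle prior along the full sequence. The threshold and the exponents do not depend on the dimension.

***Keywords:*** Chebyshev polynomials; Dirichlet process prior; empirical Bayes; Newton's algorithm; phase transition; uniform merging

## 1 Introduction

### 1.1 Background and motivations

Consider $n$ units with independent Poisson counts $Y_1,\dots,Y_n$, whose means are drawn from a prior $G$. Under squared-error loss, the mean of a unit with count $y$ is best estimated by Robbins' formula
$$\hat\theta_G(y)=(y+1)\frac{p_G(y+1)}{p_G(y)},\qquad p_G(y)=\int\frac{e^{-\theta}\theta^y}{y!}\,G(d\theta).\tag{1}$$
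Robbins (1956) replaced $p_G$ by empirical frequencies, whereas $g$-modeling inserts an estimate of $G$ (Efron, 2014). Two such estimates are the posterior mean under a Dirichlet process prior (Ferguson, 1973) and the much cheaper quasi-Bayes estimate given by Newton's algorithm (Newton et al., 1998; Favaro and Fortini, 2026b). Favaro and Fortini (2026a) proved that the resulting rules merge in regret for learning rates of order $n^{-\gamma}$, $\gamma\in(2/3,1]$. They allow the working parameter space to be larger than the support of the oracle prior, and this enlargement has no effect on their rates.

Regret averages over the units. The available optimality theory concerns such averaged losses (Polyanskiy and Wu, 2021; Jana et al., 2025; Cannella et al., 2026; Kang et al., 2026), or sums over the units (Favaro et al., 2026). Yet the units with the largest counts are often the ones acted upon, and correcting their selection bias is a main use of empirical Bayes (Efron, 2011). Stability at rare counts is also a standard argument for $g$-modeling (Shen and Wu, 2026), although rules that agree in the bulk can differ sharply in the tails (Koenker and Gu, 2026). It is therefore natural to ask whether the quasi-Bayes estimate can replace the Bayes estimate at *all* units simultaneously. To our knowledge, neither this question nor the optimal rate for the largest error over the units has been studied.

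### 1.2 Preview of our contributions

The answer depends on the learning rate and on the enlargement of the parameter space. We find the optimal exponent for the largest error and show that the Dirichlet process attains it. We then find the exponent for Newton's algorithm, the critical learning rate at which it vanishes, and the number of units affected beyond that point. In dimension one, a Gaussian quadrature step restores uniform merging for every $\gamma<1$.

The mechanism is as follows. The largest count is about $L=\log n/\log\log n$, so evaluating (1) there requires $L$ moments of the prior. The posterior learns about $L$ moments. Newton's algorithm learns about $(1-\gamma)L$ and extrapolates the others. The moments it learns are compatible with an exponentially small mass near $h$, which can dominate (1) at large counts. The main difficulty is to show that the algorithm really retains this mass when the oracle prior has none.

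Several tools come from earlier work:

- Polynomial methods for Poisson mixtures appear in Hengartner (1997). For moment matching and Gaussian quadrature in mixtures, see Wu and Yang (2020).
- The Chebyshev truncation of monomials is due to Newman and Rivlin (1976), and its random-walk interpretation to Carne (1985).
- Lemma A.4 combines the entropy inequality of Martin and Tokdar (2009) with the last-iterate argument of Shamir and Zhang (2013).
- Lemma B.1 adapts an argument of Jia et al. (2023) for Gaussian mixtures.
- Lemma B.3 is in the spirit of source conditions in inverse problems (Burger et al., 2007).

The retained mass also resembles a known degeneracy of maximum entropy distributions (Junk, 1998).

### 1.3 Organization of the paper

Section 2 states the results, first in dimension one and then in dimension $d$. Section 3 evaluates the threshold, and Section 4 lists open questions. Appendices A and B prove the upper and lower bounds.

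## 2 Uniform merging of Bayes and quasi-Bayes empirical Bayes procedures

### 2.1 The 1-dimensional setting

Let $\Theta=[h_0,h]$ and $\Theta^*=[a,b]$, with $0<h_0\le a<b\le h<\infty$. The counts are i.i.d. from $p^*=p_{G^*}$, where the oracle prior $G^*$ is carried by $\Theta^*$. Write $\hat\theta^*=\hat\theta_{G^*}$ and
$$\mathrm{Err}_n(G)=\max_{i\le n}|\hat\theta_G(Y_i)-\hat\theta^*(Y_i)|,\qquad L=\frac{\log n}{\log\log n}.$$
We abbreviate "with probability tending to one" to w.h.p.

Let $\mathcal G$ be the set of priors on $\Theta^*$ whose support contains $b$. Let $\mathcal D$ be the complete metric space of absolutely continuous priors on $\Theta^*$, with the $L^1$ distance. A property holds for *generic* $G^*$ if it holds on a countable intersection of dense open subsets of $\mathcal D$. A generic $G^*$ belongs to $\mathcal G$.

The exponents involve the Green function of $[a,b]$,
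$$g(r)=\operatorname{arccosh}\max\Big\{1,\frac{|2r-a-b|}{b-a}\Big\}.$$
For $s\in(0,1]$, define
$$\kappa(s)=\sup_{r\ge h}\{s\,g(r)-\log(r/b)\},\qquad \gamma_c=1-\frac{\log(h/b)}{g(h)},\tag{2}$$
with $\gamma_c=1$ if $h=b$. Let $\kappa_0(s)$ be the same supremum taken over $r\ge b$.

For $r\ge b$ we have $\log(r/b)=\psi(g(r))$, where
$$\psi(t)=\log\frac{a+b+(b-a)\cosh t}{2b}.$$
This function is strictly convex, with $\psi(0)=\psi'(0)=0$ and $\psi'(\infty)=1$. Hence, for $s<1$, the supremum $\kappa_0(s)>0$ is attained at a unique $r_s>b$, and
$$\kappa(s)\le\kappa_0(s)<\kappa(1)=\log\frac{4b}{b-a},\qquad \kappa(s)>0\iff s>1-\gamma_c.\tag{3}$$

#### 2.1.1 Bayes empirical Bayes

Let $\hat G_n^{\rm B}$ be the posterior mean of $G$ under the prior $\mathrm{DP}(1,H)$, where $H$ has a continuous positive density on $\Theta$. Let $\hat\theta_n^{\rm B}$ be the corresponding rule (1).

**Proposition 2.1.** *Let $\varepsilon>0$.*

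*a) For every $G^*\in\mathcal G$, w.h.p. $\mathrm{Err}_n(\hat G_n^{\rm B})\le e^{-(\kappa(1)-\varepsilon)L}$.*

*b) For any estimates $\tilde\theta_{n,i}=\tilde\theta_{n,i}(Y_{1:n})$ and any nonempty open $O\subset\mathcal D$,*
$$\sup_{G^*\in O}\mathbb P_{G^*}\Big[\max_{i\le n}|\tilde\theta_{n,i}-\hat\theta^*(Y_i)|>e^{-(\kappa(1)+\varepsilon)L}\Big]\to1.$$
*Moreover, for generic $G^*$, this probability tends to one along a subsequence.*

The optimal exponent does not involve $h$, and the Dirichlet process attains it without knowing $a$ or $b$. By contrast, Robbins' original estimate equals zero at the largest count.

#### 2.1.2 Quasi-Bayes empirical Bayes

Let $G_0$ have a continuous positive density on $\Theta$. Let $\alpha_k\in(0,1)$ satisfy $\alpha_k\asymp k^{-\gamma}$, with $\gamma\in(1/2,1]$. Newton's algorithm is
$$G_k(d\theta)=(1-\alpha_k)G_{k-1}(d\theta)+\alpha_k\frac{\mathrm{Poisson}(Y_k\mid\theta)\,G_{k-1}(d\theta)}{p_{G_{k-1}}(Y_k)},\tag{4}$$
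and $\hat\theta^{\rm QB}_n=\hat\theta_{G_n}$. When $\gamma>\gamma_c$, put $x_\gamma=(1-\gamma)/(1-\gamma_c)\in[0,1)$. Limits of random quantities are in probability.

**Proposition 2.2.**

*a) Let $\gamma<\gamma_c$. For every $G^*\in\mathcal G$ and $\varepsilon>0$, w.h.p. $\mathrm{Err}_n(G_n)\le e^{-(\kappa(1-\gamma)-\varepsilon)L}$. For generic $G^*$, along a subsequence, $-L^{-1}\log\mathrm{Err}_n(G_n)\to\kappa(1-\gamma)$.*

*b) Let $\gamma_c<\gamma<1$. For every $G^*\in\mathcal G$ and $0<x<x_\gamma$,*
$$\max_{y\le xL}|\hat\theta_n^{\rm QB}(y)-\hat\theta^*(y)|\to0.$$
*For generic $G^*$, along a subsequence, $\hat\theta^{\rm QB}_n(\lfloor xL\rfloor)\to h$ for every $x>x_\gamma$.*

*c) Let $\gamma=1$. For every $G^*$ and every $x>0$, $\hat\theta^{\rm QB}_n(\lfloor xL\rfloor)\to h$.*

Beyond the count $x_\gamma L$, the rule in b) and c) thus reports the endpoint chosen by the user.

#### 2.1.3 Uniform merging of Bayes and quasi-Bayes empirical Bayes

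Let $Y_{\max}=\max_iY_i$, and define
$$\Delta_n=\max_{i\le n}|\hat\theta_n^{\rm QB}(Y_i)-\hat\theta_n^{\rm B}(Y_i)|,\qquad N_n(\delta)=\#\{i\le n:|\hat\theta_n^{\rm QB}(Y_i)-\hat\theta_n^{\rm B}(Y_i)|>\delta\}.$$

**Theorem 2.3.**

*a) If $\gamma<\gamma_c$, the procedures merge uniformly: for every $G^*\in\mathcal G$ and $\varepsilon>0$, w.h.p.*
$$\Delta_n\le e^{-(\kappa(1-\gamma)-\varepsilon)L}.$$
*For generic $G^*$, along a subsequence, $-L^{-1}\log\Delta_n\to\kappa(1-\gamma)$.*

*b) If $\gamma_c<\gamma<1$, then for generic $G^*$, along a subsequence and for every $\delta\in(0,h-b)$,*
$$\hat\theta_n^{\rm B}(Y_{\max})\to b,\qquad\hat\theta_n^{\rm QB}(Y_{\max})\to h,\qquad\frac{\log N_n(\delta)}{\log n}\to\frac{\gamma-\gamma_c}{1-\gamma_c}.\tag{5}$$

*c) If $\gamma=1$ and $h>b$, then (5) holds for every $G^*\in\mathcal G$, along the full sequence.*

*Proof.* Part a) follows from Propositions 2.1a) and 2.2a), because $\kappa(1-\gamma)<\kappa(1)$.

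For b) and c), every rule (1) is nondecreasing in $y$, and $\hat\theta^*(y)\uparrow b$. Also $Y_{\max}/L\to1$ (Appendix A.1). The first two limits in (5) therefore follow from Propositions 2.1 and 2.2.

For $x\in(0,1)$, the number of units with count $\lfloor xL\rfloor$ and the number with count at least $xL$ are both $n^{1-x+o_{\mathbb P}(1)}$ (Appendix A.1). If $x>x_\gamma$, w.h.p. all units of the first kind contribute to $N_n(\delta)$. If $x<x_\gamma$, w.h.p. only units of the second kind do. Let $x\to x_\gamma$, using $N_n(\delta)\le n$ when $\gamma=1$. ∎

The failure in b) can be repaired from $G_n$ alone. Fix $s\in(0,1-\gamma)$, and let $\nu_n$ be the Gaussian quadrature of $e^{-\theta}G_n(d\theta)$ with $\lfloor sL/2\rfloor+1$ nodes. Set $\hat\theta^\circ_n(y)=\int\theta^{y+1}d\nu_n/\int\theta^yd\nu_n$.

**Proposition 2.4.** *Let $\gamma<1$, and let $G^*\in\mathcal G$ dominate a positive multiple of Lebesgue measure on some interval. Whatever the value of $h$, for every $\varepsilon>0$, w.h.p.*
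$$\max_{i\le n}|\hat\theta^\circ_n(Y_i)-\hat\theta_n^{\rm B}(Y_i)|\le e^{-(\kappa_0(s)-\varepsilon)L}.$$

### 2.2 The $d$-dimensional setting, $d>1$

Now let $\Theta=[h_0,h]^d$ and $\Theta^*=[a,b]^d$, with a product of $d$ Poisson kernels. Writing $e_\ell$ for the coordinate vectors, the rule $\hat\theta_G(y)$ has coordinates $(y_\ell+1)p_G(y+e_\ell)/p_G(y)$. Errors are measured in the maximum norm, and $\mathcal G$ consists of the priors on $\Theta^*$ whose support contains $(b,\dots,b)$.

**Theorem 2.5.** *Propositions 2.1 and 2.2 and Theorem 2.3 hold for every fixed $d$, with the same $\kappa$ and $\gamma_c$, under the following conventions. The condition $y\le xL$ means $y_1+\dots+y_d\le xL$. A rule evaluated at an integer $y$ means its first coordinate at $ye_1$. Finally, $Y_{\max}$ is the largest $y$ such that $ye_1$ is observed.*

The appendices prove Propositions 2.1 and 2.2 directly in dimension $d$. The proof of Theorem 2.3 is then unchanged.

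## 3 Numerical illustrations

The table gives $\gamma_c$, evaluated from (2).

| $h/b$ | 1.01 | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $a/b\to0$ | 0.95 | 0.85 | 0.69 | 0.61 | 0.52 | 0.44 |
| $a/b=1/2$ | 0.96 | 0.89 | 0.77 | 0.70 | 0.62 | 0.54 |

In the first row, $\gamma_c>2/3$ exactly when $h/b<(1+\sqrt5)/2$. For a larger ratio, every learning rate covered by the regret theorem of Favaro and Fortini (2026a) is supercritical. The value $\gamma=0.99$, used in most of their experiments, is supercritical throughout the table. In the first row with $h=2b$, it gives the exponent $0.97$ in (5).

These are asymptotic statements, and $L$ is only about $5$ at $n=10^6$. They also assume a fixed $h$, whereas those experiments choose $h$ from the data.

## 4 Concluding remarks

Enlarging the parameter space leaves the Bayes exponent unchanged, but it restricts the learning rates for which Newton's algorithm is reliable at every unit.

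Some questions remain open. For $\gamma<1$, our lower bounds at a fixed prior hold generically and along subsequences. We do not know whether they hold for a prescribed prior such as the uniform one, or along the full sequence. We also leave open the case $\gamma=\gamma_c<1$ and the range $\gamma\le1/2$.

# Appendix

## A Proofs: upper bounds

### A.1 Preliminaries

We use multi-index notation, with $|y|$ and $|\theta|$ denoting sums of coordinates. Degrees are total degrees, and $\|P\|=\sup_\Theta|P|$. We write $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\tau=1-\gamma$. Set
$$k_y(\theta)=e^{-|\theta|}\theta^y/y!,\qquad \tilde G(d\theta)=e^{-|\theta|}G(d\theta),$$
so that $\int\theta^yd\tilde G=y!\,p_G(y)$.

A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$. Since $e^{O(L)}=n^{o(1)}$, negligible terms do not affect bounds on the scale $e^{O(L)}$.

Every $G$ on $\Theta$ satisfies
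$$e^{-dh}\frac{h_0^{|y|}}{y!}\le p_G(y)\le\frac{h^{|y|}}{y!},\qquad p_G(y+v)\le p_G(y)\frac{h^{|v|}}{v!}.\tag{A.1}$$
By Stirling's formula, $\lfloor xL\rfloor!=n^{x+o(1)}$. Thus, uniformly in $G$, each of
$$p_G(\lfloor xL\rfloor e_1),\qquad\min_{y\le xL}p_G(ye_1),\qquad\sum_{|y|\ge xL}p_G(y)$$
equals $n^{-x+o(1)}$. Consequently, w.h.p. $\max_i|Y_i|\le(1+\varepsilon)L$, and every $ye_1$ with $y\le(1-\varepsilon)L$ is observed. Binomial concentration gives the counts used in Theorem 2.3.

We use the following classical facts, applied coordinatewise (see Trefethen, 2013).

- A polynomial $P$ of degree $m$ is bounded by $C^m\|P\|$ on any fixed bounded subset of $\mathbb C^d$. Its coefficients therefore have absolute sum at most $C^{m+1}\|P\|$.
- A function holomorphic and bounded by $B$ on a product of Bernstein ellipses of parameter $R>1$ around $[h_0,h]$ is within $C_RBR^{-m/2}$, on $\Theta$, of a polynomial of degree $m$.
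- The Chebyshev polynomials $T_j$ of $[a,b]$ satisfy $|T_j|\le e^{jg}$ on $\mathbb R$. Moreover, $T_j\ge e^{jg}/2$ on $[b,\infty)$ and $(-1)^jT_j\ge e^{jg}/2$ on $(-\infty,a]$.

### A.2 Auxiliary lemmas

**Lemma A.1.** *For priors $G,G'$ on $\Theta$ and a polynomial $P$ of degree at most $m$,*
$$\Big|\int P\,d(\tilde G-\tilde G')\Big|\le C^{m+1}\sqrt{m!}\,\|P\|\,d_H(p_G,p_{G'}).$$
*In particular, the left side is negligible if $\|P\|\le e^{O(L)}$, $m\le sL+O(1)$ and $d_H^2(p_G,p_{G'})\le n^{-\sigma}$ with $\sigma>s$.*

*Proof.* By (A.1), $y!\,|p_G(y)-p_{G'}(y)|\le2(h^{|y|}y!)^{1/2}d_H(p_G,p_{G'})$, and $y!\le m!$ for $|y|\le m$. Sum over the monomials of $P$. ∎

Expand $\theta^y=\sum_jc_j\prod_\ell T_{j_\ell}(\theta_\ell)$. All $c_j$ are nonnegative, because the identity function is a positive combination of $T_0$ and $T_1$, and $2T_iT_j=T_{i+j}+T_{|i-j|}$. Let $P_{y,m}$ collect the terms with $|j|\le m$, and let $R_{y,m}=\theta^y-P_{y,m}$. Put $\bar g(\theta)=\max_\ell g(\theta_\ell)$.

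**Lemma A.2.** *Let $r\ge b$. If $\bar g(\theta)\ge g(r)$, then $|P_{y,m}(\theta)|\le2^dr^{|y|}e^{m(\bar g(\theta)-g(r))}$. For all $\theta\in[0,r]^d$,*
$$|R_{y,m}(\theta)|\le3^dr^{|y|}e^{m(\bar g(\theta)-g(r))}.$$

*Proof.* Evaluating the expansion at $(r,\dots,r)$ gives $\sum_jc_je^{|j|g(r)}\le2^dr^{|y|}$. At $\theta$, the $j$-th term is at most $c_je^{|j|g(r)}e^{|j|(\bar g(\theta)-g(r))}$ in absolute value. Summing over $|j|\le m$ proves the first claim. Summing over $|j|>m$ proves the second when $\bar g(\theta)\le g(r)$. Otherwise, use the first claim and $|R_{y,m}|\le r^{|y|}+|P_{y,m}|$. ∎

**Lemma A.3.** *Let $G^*\in\mathcal G$ and $0<s<\sigma$. Let $\hat G$ be a random prior on $\Theta$ with $d_H^2(p_{\hat G},p^*)\le n^{-\sigma}$ w.h.p. Then the following hold w.h.p.*

*i) For even $m=sL+O(1)$, $\int e^{m\bar g}d\hat G\le C$.*

*ii) If $r\ge h$, $x>0$ and $0<\beta<sg(r)-x\log(r/b)$, then $\max_{|y|\le xL}\|\hat\theta_{\hat G}(y)-\hat\theta^*(y)\|_\infty\le e^{-\beta L}$.*

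*Proof.* We have $e^{m\bar g(\theta)}\le2\sum_\ell\{T_m(\theta_\ell)+2\}$. This polynomial is at most $6d$ on $\Theta^*$, so Lemma A.1 gives i).

For $|y|\le xL+1$, apply Lemma A.1 to $P_{y,m}$, and Lemma A.2 with i) to $R_{y,m}$. This yields
$$y!\,|p_{\hat G}(y)-p^*(y)|\le Cr^{|y|}e^{-mg(r)}.$$
Since $G^*\in\mathcal G$, we have $y!\,p^*(y)\ge c_\delta(b-\delta)^{|y|}$ for every small $\delta>0$. Hence $p_{\hat G}(y)/p^*(y)=1+o(e^{-\beta L})$ uniformly in this range, and Robbins' formula gives ii). ∎

For Newton's algorithm, write $p_k=p_{G_k}$, $K(G)=\mathrm{KL}(p^*\|p_G)$, $K_k=K(G_k)$ and $A_n=\sum_{k\le n}\alpha_k$. Then $dG_k/dG_{k-1}=1+\alpha_ku_k$, where
$$u_k=\frac{k_{Y_k}}{p_{k-1}(Y_k)}-1,\qquad\bar u_k:=\mathbb E[u_k\mid Y_{1:k-1}]=\sum_yk_y\Big(\frac{p^*(y)}{p_{k-1}(y)}-1\Big).$$
By (A.1), $|u_k|\le W_k:=C^{1+|Y_k|}$ on the complex polydisc of radius $3h$. Also $\mathbb EW_k^2$ is bounded uniformly in $G^*$.

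For any prior $F$ on $\Theta$,
$$\int\bar u_k\,dF=\sum p^*\Big(\frac{p_F}{p_{k-1}}-1\Big)\ge\sum p^*\log\frac{p_F}{p_{k-1}}=K_{k-1}-K(F).$$
Since $\log(1+t)\ge t-Ct^2$ for $t\ge-\sup_k\alpha_k>-1$, we obtain
$$\int\log\frac{dG_k}{dG_{k-1}}dF\ge\alpha_k\{K_{k-1}-K(F)\}+\alpha_k\int(u_k-\bar u_k)dF-C\alpha_k^2W_k^2.\tag{A.2}$$

**Lemma A.4.** *Uniformly in $G^*$, $\sum_{k\le n}\alpha_k\mathbb EK_{k-1}\le C\log(2+A_n)$. If $\gamma<1$, then $\mathbb EK_n\le Cn^{-\tau}\log n$ for $n\ge2$.*

*Proof.* Let $F$ depend only on $Y_{1:j-1}$. Sum (A.2) over $j\le k\le N$, and use $\int\log(dG_N/dG_{j-1})dF\le\mathrm{KL}(F\|G_{j-1})$. This gives
$$\sum_{k=j}^N\alpha_k\mathbb E\{K_{k-1}-K(F)\}\le\mathbb E\,\mathrm{KL}(F\|G_{j-1})+C\sum_{k=j}^N\alpha_k^2.\tag{A.3}$$

Partition $\Theta$ into cubes with sides of order $1/(2+A_n)$. Let $F$ spread the $G^*$-mass of each cube proportionally to $G_0$. Then $\mathrm{KL}(F\|G_0)\le C\log(2+A_n)$. Since $\log k_y$ is $C(1+|y|)$-Lipschitz on $\Theta$, also $K(F)\le C/(2+A_n)$. Taking $j=1$ in (A.3) proves the first claim.

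Next let $N=n+1$, $q_k=\mathbb EK_{k-1}$ and $S_j=\sum_{k=j}^N\alpha_kq_k/\sum_{k=j}^N\alpha_k$. For $N/2\le j<N$, (A.3) with $F=G_{j-1}$ gives $S_j-q_j\le CN^{-\gamma}$. Therefore
$$S_{j+1}-S_j=\frac{\alpha_j(S_j-q_j)}{\sum_{k=j+1}^N\alpha_k}\le\frac{CN^{-\gamma}}{N-j}.$$
Thus $q_N=S_N\le S_{\lceil N/2\rceil}+CN^{-\gamma}\log N$. The first claim gives $S_{\lceil N/2\rceil}\le CN^{-\tau}\log N$, and $\gamma>\tau$. ∎

### A.3 Proof of the upper bounds in Propositions 2.1 and 2.2

Under our assumptions on $H$, Favaro and Fortini (2026a, Propositions 2.1 and 2.5) show that every $G^*$ on $\Theta^*$ satisfies
$$d_H^2(p_{\hat G_n^{\rm B}},p^*)=O_{\mathbb P}\{(\log n)^{d+1}/n\}.$$
So Lemma A.3 applies to $\hat G_n^{\rm B}$ for every $s<1$. By Lemma A.4 and $d_H^2\le\mathrm{KL}$, it applies to $G_n$ for every $s<\tau$.

For the bounds on $\mathrm{Err}_n$, take $r$ nearly optimal in (2), then $s$ close to $1$ or to $\tau$, and $x>1$ close to $1$. For the first claim of Proposition 2.2b), take $r=h$, and note that $x<x_\gamma$ means $x\log(h/b)<\tau g(h)$. ∎

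### A.4 Proof of Proposition 2.4

Let $m=2\lfloor sL/2\rfloor$. The positive measure $\nu_n$ lives on $\Theta$ and has the same moments as $\tilde G_n$ up to degree $m+1$. Let $z$ be its largest node. Let $P$, of degree $m/2$ and with $\|P\|=1$, vanish at the other nodes.

Then $\int(z-\theta)P^2d\tilde G_n=0$. By Lemmas A.1 and A.4, $\int(z-\theta)P^2d\tilde G^*$ is negligible w.h.p. This integral is at least $(z-b)\int P^2d\tilde G^*$. Expanding $P$ in the Legendre polynomials of the interval in the hypothesis shows that $\int P^2d\tilde G^*\ge e^{-O(L)}$. Hence $z\le b+o(1)$.

The proof of Lemma A.3 uses only the agreement of moments up to degree $m$ and the fact that the estimate lives on $[h_0,r]$. It therefore applies to $\nu_n$ with $r=r_s$. Conclude by Proposition 2.1a) and (3). ∎

## B Proofs: lower bounds

### B.1 Auxiliary lemmas

**Lemma B.1.** *If $p$ and $q$ are Poisson mixtures over $\Theta$, then*
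$$\sum p\,\{(q/p-1)^2+(p/q-1)^2\}\le Cd_H^2(p,q),\qquad\mathrm{KL}(p\|q)\le Cd_H^2(p,q).$$

*Proof.* Let $\ell=|\log(p/q)|$. Points with $\ell\le1$ contribute at most $Cd_H^2$ to the sum.

We have $\ell(0)\le dh$. By Robbins' formula, $\ell$ changes by at most $\log(h/h_0)$ between neighbouring points. Each point of $\{\ell>1\}$ dominates, coordinatewise, a minimal point $z$ of this set, and minimality gives $\ell(z)\le C$. By (A.1),
$$\sum_{y\ge z}p(y)e^{2\ell(y)}\le Cp(z)\sum_v\frac{(h^3/h_0^2)^{|v|}}{v!}\le C'\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2,$$
where the last step uses $\ell(z)>1$. Summing over minimal points proves the first bound. The second follows from $\mathrm{KL}(p\|q)\le\sum p\,(q/p-1)(1-p/q)$. ∎

**Lemma B.2.** *Write*
$$\log\frac{dG_k}{dG_0}=\sum_yv_k(y)k_y+V_k,\qquad v_k=\sum_{i\le k}\alpha_i\Big(\frac{p^*}{p_{i-1}}-1\Big).$$
*Then $\|v_k\|_{L^2(p^*)}\le C\sum_{i\le k}\alpha_iK_{i-1}^{1/2}$. For every $\eta>0$, there are a constant $B$ and a product $\Omega$ of Bernstein ellipses, both independent of $G^*$, with the following property. With probability at least $1-\eta$, all $V_k$ are holomorphic and bounded by $B$ on $\Omega$.*

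*Proof.* The bound on $v_k$ follows from Lemma B.1. Next,
$$V_k=\sum_{i\le k}\alpha_i(u_i-\bar u_i)+\sum_{i\le k}\{\log(1+\alpha_iu_i)-\alpha_iu_i\}.$$
The first sum is a martingale with values in $L^2$ of the torus of radius $3h$. Its second moments are bounded, since $\sum\alpha_i^2<\infty$. By Doob's inequality and Cauchy's formula, outside an event of probability $\eta/2$ it is bounded by a constant on the polydisc of radius $2h$, for all $k$.

Outside another such event, $\sum_i\alpha_i^2W_i^2\le C/\eta$. Cauchy's estimates then give a common Lipschitz constant for all $\alpha_iu_i$ on that polydisc. On $\Theta$ we have $1+\alpha_iu_i\ge1-\sup_k\alpha_k$. Hence $\operatorname{Re}(1+\alpha_iu_i)\ge(1-\sup_k\alpha_k)/2$ on a sufficiently thin deterministic $\Omega$. There the second sum is holomorphic and bounded by $C\sum_i\alpha_i^2W_i^2$. ∎

The next lemma is the main step. Suppose that a prior with a simple log-density fits the data distribution well enough. Then Newton's algorithm follows that prior, even if it is not the oracle prior.

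**Lemma B.3.** *Let $\gamma<1$ and $\eta>0$. There is $c\in(0,1]$, depending only on $\eta$, $\Theta$ and $(\alpha_k)$, with the following property. Let $F_n=e^{Q_n}G_0$ be priors on $\Theta$, where $Q_n$ is a polynomial of degree $O(\sqrt L)$ with $\|Q_n\|=O(L)$. Let the oracle prior $G_n^*$ depend on $n$, and suppose that $K(F_n)\le n^{-\tau-\delta}$ for some $\delta>0$. Then*
$$\liminf_n\mathbb P_{G_n^*}\big[\|G_n-F_n\|_1\le e^{-cL}\big]\ge1-\eta.$$

*Proof.* Write $F=F_n$ and $E_k=\mathrm{KL}(F\|G_k)$. Work on the event of Lemma B.2.

*Step 1: a bound on $E_k$.* The function $e^{|\theta|}(V_k-Q_n)$ is holomorphic and bounded by $e^{O(\sqrt L)}$ on $\Omega$. For large $n$, it is therefore within $\xi/2$ on $\Theta$ of a polynomial of degree $\lfloor\tau L/4\rfloor$. Here $\xi=e^{-3cL}$, and $c\in(0,1]$ depends only on $\Omega$ and $\tau$.

Bound $E_k$ by the symmetrized divergence $\int\log(dG_k/dF)\,d(G_k-F)$. Lemmas A.1 and B.1 give
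$$\begin{aligned}E_k&\le\int(V_k-Q_n)\,d(G_k-F)+\sum_yv_k(y)\{p_k(y)-p_F(y)\}\\&\le\xi+\big(n^{\tau/8+o(1)}+C\|v_k\|_{L^2(p^*)}\big)\big(K_k^{1/2}+K(F)^{1/2}\big).\end{aligned}\tag{B.1}$$

*Step 2: dissipation.* Let $J=\lfloor\frac12\log_2n\rfloor$, $n_j=\lfloor2^{j-J}n\rfloor$ for $0\le j\le J$, and $n_{-1}=0$. Put
$$t_j=\sum_{n_{j-1}<k\le n_j}\alpha_k\asymp2^{j\tau}n^{\tau/2},\qquad D_j=\sum_{n_{j-1}<k\le n_j}\alpha_kK_{k-1}.$$
Both $A_nK(F)$ and $\sum_{k>n_0}\alpha_k^2$ are negligible. By (A.2) and the inequalities of Doob and Markov, w.h.p.
$$E_{k'}+\sum_{k<i\le k'}\alpha_iK_{i-1}\le E_k+\xi\qquad\text{for all }n_0\le k\le k'\le n.\tag{B.2}$$
Since $E_0=O(L)$, taking expectations in (A.2) also shows that $E_{n_0}+D_0\le\log^2n$ w.h.p.

*Step 3: contraction.* Let $\rho=2^{-\tau/2}$ and $Z_j=\sum_{i\le j}\rho^{j-i}D_i$. For $j\ge1$, choose $k\in[n_{j-1},n_j)$ with $K_k\le D_j/t_j$. We have $K(F)\le\xi/t_j$. By Lemma B.2 and Cauchy–Schwarz, $\|v_k\|_{L^2(p^*)}\le C\sum_{i\le j}(t_iD_i)^{1/2}$. Also $n^{\tau/8+o(1)}\le(t_j\xi)^{1/2}$. Hence (B.1) and (B.2) yield
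$$E_{n_j}\le2\xi+C(D_j+\xi)^{1/2}\Big(\xi^{1/2}+\sum_{i\le j}\rho^{j-i}D_i^{1/2}\Big)\le C_1(Z_j+\xi).$$

Set $\Phi_j=E_{n_j}+Z_j$. By (B.2) and $Z_j=\rho Z_{j-1}+D_j$,
$$\Phi_j\le\Phi_{j-1}-(1-\rho)Z_{j-1}+\xi.$$
Thus $\Phi_1\le1+\log^2n$. For $j\ge2$, we have $\Phi_{j-1}\le(C_1+1)(Z_{j-1}+\xi)$, and so
$$\Phi_j\le\Big(1-\frac{1-\rho}{C_1+1}\Big)\Phi_{j-1}+2\xi.$$
As $J\asymp\log n$, the contribution of $\Phi_1$ to $\Phi_J$ is negligible. Hence $E_n\le C\xi$, and Pinsker's inequality completes the proof. ∎

We now define perturbations that leave low moments unchanged. For $I=[a',b']\subset[a,b]$, parametrize $\theta_1\in I$ by $\theta_1=\{a'+b'+(b'-a')\cos\phi\}/2$, with $\phi\in[0,\pi]$. Let
$$\omega_j(d\theta)=e^{|\theta|}\sin\{(j+1)\phi\}\,\mathbf 1_{I^d}(\theta)\,d\theta.$$
Let $S_y$ be the random walk whose steps equal $\pm1$ with probability $(b'-a')/(4b')$ each, and $0$ otherwise. For an integer $y\ge0$, we have $\theta_1^y=b'^{\,y}\,\mathbb E\cos(\phi S_y)$. Integration by parts in $\phi$ gives
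$$\int\theta_1^y\,d\tilde\omega_j=\pi(b'-a')^{d-1}\frac{j+1}{y+1}\,b'^{\,y+1}\,\mathbb P(S_{y+1}=j+1).\tag{B.3}$$
In particular, $\int k_y\,d\omega_j=0$ for every multi-index with $y_1<j$. When $I=[a,b]$, the steps have cumulant generating function $\psi$.

The next lemma constructs oracle priors on $\Theta^*$ that imitate a prior with mass outside $\Theta^*$. Put
$$\Lambda=2+\max_{[h_0,h]}g,\qquad\lambda_\varepsilon=(\tau+\varepsilon)(g(h)+\varepsilon)+\varepsilon,\qquad M=\lfloor(\tau+\varepsilon)L\rfloor.$$

**Lemma B.4.** *Let $\gamma<1$, $\varepsilon\in(0,\tau/2)$ and $\lambda\in\{\lambda_\varepsilon,\Lambda\}$, and let $O\subset\mathcal D$ be nonempty and open. For every $I\subset(a,b)$ close enough to $[a,b]$, there are priors $F_n$ of the form required in Lemma B.3, and measures $G_n'$ on $\Theta^*$, such that:*

*i) The density of $\theta_1$ under $F_n$ has order $e^{-\lambda L}$ on $[b,h]$ and order $e^{-\Lambda L}$ on $[h_0,a]$.*

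*ii) For large $n$, all $j>M$ and $t\in\{0,1/L\}$, the measure $G_n'+t\omega_j$ is positive, and its mass differs negligibly from $1$. Its normalization $G_n^*$ lies in $O$, and $\mathrm{KL}(p_{G_n^*}\|p_{F_n})\le n^{-\tau-\varepsilon/2}$.*

*Proof.* By Weierstrass' theorem, there is a polynomial $q$ such that the normalized restriction of $e^qG_0$ to $\Theta^*$ lies in $O$. For $I$ close to $[a,b]$, its normalized restriction $F_\infty$ to $I^d$ also lies in $O$. Moreover, the Green function $g_I$ of $I$ then satisfies $g_I\le g+\varepsilon$ on $[h_0,h]$.

Take $U\in C^\infty[h_0,h]$ that vanishes on $I$, is positive elsewhere, equals $\lambda$ on $[b,h]$ and equals $\Lambda$ on $[h_0,a]$. Jackson's theorem gives polynomials $U_n$ of degree at most $\sqrt L$ with $\sup|U_n-U|=O(L^{-2})$. Define
$$F_n(d\theta)\propto\exp\Big\{q(\theta)-L\sum_\ell U_n(\theta_\ell)\Big\}G_0(d\theta).$$
The normalizing constants converge to a positive limit. Hence i) holds, $F_n\to F_\infty$ in $L^1$, and the densities of $F_n$ are uniformly bounded below on $I^d$.

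We now move the mass outside $\Theta^*$ into $I^d$, preserving $M$ moments. Let $\pi_v$ be the orthonormal tensor Legendre polynomials of $I^d$. Let $\sigma_n$ be the signed measure on $I^d$ with density
$$e^{|\theta|}\sum_{|v|\le M}\pi_v(\theta)\int_{\Theta\setminus\Theta^*}\pi_v\,d\tilde F_n,$$
and set $G_n'=F_n|_{\Theta^*}+\sigma_n$. Then $\tilde G_n'$ and $\tilde F_n$ have the same moments up to degree $M$.

Laplace's integral for Legendre polynomials gives $|\pi_v|\le L^{O(1)}e^{M\max_\ell g_I(\theta_\ell)}$ for $|v|\le M$. If $\theta\notin\Theta^*$, a coordinate attaining $\bar g(\theta)$ lies outside $[a,b]$, where $U\ge(\tau+\varepsilon)(g+\varepsilon)+\varepsilon$. So the density of $\sigma_n$ is at most $L^{O(1)}e^{-\varepsilon L}$ in absolute value. It follows that $G_n'+t\omega_j$ is positive for large $n$ and tends to $F_\infty$ in $L^1$.

The mixture induced by $G_n'+t\omega_j$ agrees with $p_{F_n}$ on $\{|y|\le M\}$. By (A.1), their $\ell^1$ distance is at most $n^{-\tau-\varepsilon+o(1)}$. This bounds the difference of the total masses. It also bounds the divergence, by Lemma B.1 and $d_H^2\le\|\cdot\|_1$. ∎

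**Lemma B.5.** *Let $\mathcal E_{n,k}(G^*)$ be sets of samples of size $n$, decreasing in $k$. Assume that, for each sample, membership is an open condition on $G^*\in\mathcal D$. Assume also that $\sup_{G^*\in O}\mathbb P_{G^*}[\mathcal E_{n,k}(G^*)]\to1$ for each $k$ and each nonempty open $O$. Then, for generic $G^*$, there is a subsequence along which every $\mathcal E_{n,k}(G^*)$ holds w.h.p.*

*Proof.* By Fatou's lemma, $G^*\mapsto\mathbb P_{G^*}[\mathcal E_{n,k}(G^*)]$ is lower semicontinuous. So the sets
$$\bigcup_{n\ge k}\{G^*:\mathbb P_{G^*}[\mathcal E_{n,k}(G^*)]>1-1/k\}$$
are open and dense. Intersect them over $k$. ∎

### B.2 Proof of Proposition 2.1b)

Choose $G\in O$ with density bounded away from zero on $\Theta^*$, and define $\omega_j$ with $I=[a,b]$. Let $j$ be the smallest integer with $np_G(je_1)<L$. Then $j\sim L$, and under $G$ the count $(j-1)e_1$ is observed w.h.p.

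Fix $N$. For $i=0,\dots,N$, let $G^{(i)}$ be the normalization of $G+iL^{-2}\omega_j$, which lies in $O$ for large $n$. By (B.3), the bound $|\omega_j|\le CG$ and (A.1),
$$\|p_{G^{(i)}}-p_G\|_1\le\frac{CN}{L^2}\sum_{y_1\ge j}p_G(y)\le\frac{C'N}{nL}.$$
The laws of the sample are therefore within $o(1)$ in total variation.

By (B.3) with $y=j$, the first coordinates of the oracle rules at $(j-1)e_1$ are separated by at least a constant times $L^{-2}\{(b-a)/(4b)\}^j$. This exceeds $2e^{-(\kappa(1)+\varepsilon)L}$ for large $n$. When $(j-1)e_1$ is observed, the estimates can thus meet the stated accuracy for at most one $i$. Under some $G^{(i)}$, they meet it with probability at most $1/(N+1)+o(1)$.

Letting $N\to\infty$ proves the first claim. Lemma B.5 gives the second. ∎

### B.3 Proof of the lower bounds in Proposition 2.2a) and b)

Write $\kappa=\kappa(\tau)$. For small $\varepsilon>0$, let $m=(\tau-\varepsilon)L+O(1)$ be even. In Steps 1–4, let $y=\lfloor(1-\varepsilon)L\rfloor$.

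*Step 1: from moments to estimates.* W.h.p. all of $0,e_1,\dots,ye_1$ are observed. Multiplying Robbins' formula along these counts gives
$$\Big|\log\frac{p_n(ye_1)}{p^*(ye_1)}\Big|\le\Big|\log\frac{p_n(0)}{p^*(0)}\Big|+\frac{y}{h_0}\mathrm{Err}_n(G_n).$$
The first term on the right is negligible w.h.p., by Lemma A.4. Also $y!\,p^*(ye_1)\le b^y$. Thus, for fixed $\beta>0$, w.h.p. and uniformly in $G^*$,
$$\Big|\int\theta_1^y\,d(\tilde G_n-\tilde G^*)\Big|\ge b^ye^{-\beta L}\quad\Longrightarrow\quad\mathrm{Err}_n(G_n)\ge\frac{e^{-\beta L}}{CL}.\tag{B.4}$$

For Steps 2 and 3, fix a nonempty open $O$ and $\eta>0$. Take $c$ from Lemma B.3; it does not depend on $\varepsilon$, $\lambda$ or $I$. Take $F_n$ and $G_n^*$ from Lemma B.4, and let $\mu=\tilde G_n-\tilde F_n$.

With probability at least $1-\eta-o(1)$ under $G_n^*$, we have $\|\mu\|_1\le e^{-cL}$ and, by Lemma A.4, $d_H^2(p_n,p_{F_n})\le n^{-\tau+\varepsilon/2}$. On this event, Lemma A.1 and the bound $|T_i|\le1$ on $[a,b]$ give
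$$\Big|\int_{\theta_1\notin[a,b]}T_i(\theta_1)\,d\mu\Big|\le2e^{-cL},\qquad i\le m+1.\tag{B.5}$$

*Step 2: the exponent when $r_\tau\ge h$.* Here $\kappa=\kappa_0(\tau)$. Take $\lambda=\Lambda$ and $\zeta\in(0,c/4)$.

For $I=[a,b]$, the Cramér rate function of the walk $S$ at $\tau$ equals $\kappa_0(\tau)$. It is continuous in its argument and in the endpoints of $I$. Apply Cramér's theorem to $\mathbb P(S_{y+1}\ge M+2)$, and use (B.3). For $\varepsilon$ small, $I$ close to $[a,b]$ and $n$ large, this provides $j>M$ with $\int\theta_1^yd\tilde\omega_j\ge b^ye^{-(\kappa+\zeta)L}$. One of the two choices of $t$ in Lemma B.4 then gives
$$\Big|\int\theta_1^y\,d(\tilde G_n^*-\tilde F_n)\Big|\ge b^ye^{-(\kappa+2\zeta)L}.$$

On the other hand, Lemma B.4i) gives $\int_{\theta_1\notin[a,b]}e^{mg(\theta_1)}d\tilde F_n\le Ce^{-2L}$. Since $T_m\ge e^{mg}/2$ outside $[a,b]$, (B.5) bounds the same integral against $\tilde G_n$ by $Ce^{-cL}$. Hence $\int e^{mg(\theta_1)}d|\mu|\le Ce^{-cL}$. Apply Lemma A.1 to $P_{y,m}$, and Lemma A.2 to $R_{y,m}$, in the variable $\theta_1$ and with $r=r_\tau$. For small $\varepsilon$,
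$$\Big|\int\theta_1^y\,d\mu\Big|\le Cr_\tau^ye^{-mg(r_\tau)-cL}\le b^ye^{-(\kappa+c/2)L}.$$

By the triangle inequality and (B.4), $\mathrm{Err}_n(G_n)>e^{-(\kappa+3\zeta)L}$ with probability at least $1-\eta-o(1)$. Both $\eta$ and $\zeta$ can be arbitrarily small. Lemma B.5 therefore proves the lower bound in a) in this case.

*Step 3: mass near $h$.* Let $h>b$. We claim that, for generic $G^*$ and along a subsequence, every $h'\in(b,h)$ and $\zeta>0$ satisfy
$$G_n(\theta_1>h')>e^{-(\tau g(h)+\zeta)L}\quad\text{w.h.p.}\tag{B.6}$$

Take $\lambda=\lambda_\varepsilon$ and an even $m'=(\tau-2\varepsilon)L+O(1)$. For $i\in\{m',m+1\}$, Lemma B.4i) gives
$$\int_{\theta_1>b}T_i\,d\tilde F_n=e^{ig(h)-\lambda L+o(L)},\qquad\int_{\theta_1<a}|T_i|\,d\tilde F_n\le Ce^{-2L}.$$
As $\varepsilon\to0$, we have $\lambda_\varepsilon\to\tau g(h)$. So for small $\varepsilon$ the first integral exceeds $e^{-cL/2}$, and (B.5) yields
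$$\int_{\theta_1\notin[a,b]}T_i\,d\tilde G_n=e^{ig(h)-\lambda L+o(L)}.$$
To the left of $a$, $T_{m+1}$ is negative and $T_{m'}$ is positive. Consequently,
$$\int_{\theta_1>b}e^{(m+1)g(\theta_1)}d\tilde G_n\ge e^{(m+1)g(h)-\lambda L-o(L)},\qquad\int_{\theta_1>b}e^{m'g(\theta_1)}d\tilde G_n\le e^{m'g(h)-\lambda L+o(L)}.$$

The region $b<\theta_1\le h'$ contributes to the first integral at most $e^{(m+1-m')g(h')}$ times the second integral. Since $g(h')<g(h)$, this is an exponentially small fraction of the first. On the remaining region, the integrand is at most $e^{(m+1)g(h)}$. Hence $G_n(\theta_1>h')\ge e^{-\lambda L-o(L)}$. Choose $\varepsilon$ so that $\lambda_\varepsilon<\tau g(h)+\zeta$. As $\eta$ and $O$ are arbitrary, Lemma B.5 proves (B.6).

In the last two steps, fix such a $G^*\in\mathcal G$ and its subsequence.

*Step 4: the exponent when $r_\tau<h$ and $\gamma<\gamma_c$.* Now $\kappa=\tau g(h)-\log(h/b)<\kappa_0(\tau)$. Take $0<\zeta<(\kappa_0(\tau)-\kappa)/4$, then $h'\in(r_\tau,h)$ with $\log(h/h')<\zeta$, and then $\varepsilon$ small.

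The function $R=R_{y,m}(\theta_1)$ is nonnegative and nondecreasing on $[b,\infty)$, because its Chebyshev coefficients are nonnegative. By Lemma A.2 and the strict optimality of $r_\tau$,
$$R(h')\ge h'^{\,y}-2r_\tau^ye^{m(g(h')-g(r_\tau))}\ge h'^{\,y}/2.$$
With (B.6), this gives $\int_{\theta_1>b}R\,d\tilde G_n\ge b^ye^{-(\kappa+3\zeta)L}$ w.h.p.

By Lemmas A.2 and A.3i), w.h.p.
$$\int_{\theta_1\le b}|R|\,d(\tilde G_n+\tilde G^*)\le Cr_\tau^ye^{-mg(r_\tau)}\le b^ye^{-(\kappa_0(\tau)-\zeta)L},$$
which is exponentially smaller. The integral of $P_{y,m}$ against $\tilde G_n-\tilde G^*$ is negligible. So (B.4) applies with $\beta=\kappa+4\zeta$, which completes a).

*Step 5: the case $\gamma>\gamma_c$.* Let $x>x_\gamma$ and $y=\lfloor xL\rfloor$. The function $\chi(t)=x\psi(t)-\tau t$ is convex, with $\chi(0)=0$ and $\chi(g(h))>0$. For $h''\in(b,h)$, it follows that
$$\chi'':=\max_{0\le t\le g(h'')}\chi(t)<\chi(g(h)).$$
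Fix $\zeta>0$. For $\theta_1\le h''$ and small $\varepsilon$, we have $\theta_1^ye^{-mg(\theta_1)}\le b^ye^{(\chi''+\zeta)L}$. Lemma A.3i) then gives, w.h.p.,
$$\int_{\theta_1\le h''}\theta_1^y\,d\tilde G_n\le Cb^ye^{(\chi''+\zeta)L}.$$
By (B.6) with $h'$ close to $h$, w.h.p. $\int\theta_1^yd\tilde G_n\ge b^ye^{(\chi(g(h))-2\zeta)L}$.

For small $\zeta$, the ratio of these two integrals tends to zero. This ratio is the posterior probability of $\{\theta_1\le h''\}$ under $G_n$, given the count $ye_1$. Since $h''$ is arbitrary, the posterior mean tends to $h$, which completes b). ∎

### B.4 Proof of Proposition 2.2c)

Here $A_n\asymp\log n$. By (A.1), $\sum_yk_y^2/p^*(y)$ is bounded on $\Theta$. Lemmas B.2 and A.4, with Cauchy–Schwarz, give
$$\sup_\Theta\Big|\log\frac{dG_n}{dG_0}\Big|\le O_{\mathbb P}(1)+C\Big(A_n\sum_{k\le n}\alpha_kK_{k-1}\Big)^{1/2}=O_{\mathbb P}\big(\sqrt{\log n\,\log\log n}\big)=o_{\mathbb P}(L).$$
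Let $y=\lfloor xL\rfloor$ and $h_0<h''<h'<h$. Under $G_n$, the posterior probability of $\{\theta_1\le h''\}$ given $ye_1$ is at most $e^{o_{\mathbb P}(L)}(h''/h')^y$, which tends to zero. ∎
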